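# Minimax Regret of Federated Multi-Armed Bandits with Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the approximate model of federated multi-armed bandits (FMAB), a server learns a global bandit by admitting randomly drawn clients, each of whom adds to the regret. An $O(\log T)$ regret is known to be achievable on every fixed instance. This paper asks how much federation helps in the worst case. With $K$ arms and $\sigma_c$-subgaussian heterogeneity, one isolated client guarantees a regret of about $\sigma_cT\sqrt{2\log K}$. We show that every algorithm has worst-case regret of at least this order, even with free communication. As $T$ and then $K$ grow, the optimal fraction of the single-client regret is exactly $\sqrt6/\pi\approx0.78$. It is attained by Fed-Sieve, a one-round algorithm that replaces averaging with a new aggregation rule. The Gaussian model is then studied as a special case. There, averaging is optimal and the fraction is about $0.54$, the reciprocal of the Theodorus constant. Finally, logarithmic regret on every instance forces a worst-case regret of $\omega(T\sqrt{\log T})$, and this rate is sharp.

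## 1 Introduction

Federated multi-armed bandits were introduced by Shi and Shen (2021). Their approximate model has two features that separate it from other multi-agent bandit problems:

- **Client sampling.** Local models are random realizations of the global model. Additional pulls cannot remove the resulting error, so the server has to admit additional clients.
- **A regret that grows with the federation.** Every admitted client keeps playing, and all her pulls are charged. The algorithm therefore chooses the number of pulls on which it is judged.

Their Fed2-UCB algorithm has $O(\log T)$ regret for every fixed suboptimality gap $\Delta>0$. In a standard bandit, such a guarantee yields a gap-free one, because arms with gap $\Delta$ cost at most $\Delta T$. That argument fails here, since a smaller gap leads the server to admit more clients.

This raises a basic question: *if nothing is known about the gap, how much better can a federation do than one client playing alone?*

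In this work we answer the question, including the limiting constants. Write $\rho=\sigma_c\sqrt{2\log K}$, and let

$$\vartheta=\sum_{n\ge1}\frac1{(n+1)\sqrt n}=1.8600\ldots$$

be the Theodorus constant (Davis 1993; Gautschi 2010). The minimax regret is of order $\rho T$ for every $K\ge2$ and large $T$. Table 1 gives the constants.

| Algorithms | Subgaussian model | Gaussian model |
|---|---|---|
| One client | $1$ | $1$ |
| Draw a number of clients, explore for $o(T)$ slots, commit to the best average | $1$ | $1/\vartheta$ |
| **All algorithms** | $\sqrt6/\pi$ | $1/\vartheta$ |
| Algorithms with $O(\log T)$ regret on every instance | $\infty$ | $\infty$ |

*Table 1: Best worst-case regret divided by $\rho T$, as $T\to\infty$ and then $K\to\infty$.*

We also identify the cause of the linear rate. If clients can be released after $L$ slots, the minimax regret is of order $\rho\sqrt{LT}$ whenever $L\gg T^{1/3}$.

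## 2 Problem Formulation

**Clients.** There are $K\ge2$ arms with global means $\mu_k\in[0,1]$. The local means $\mu_{k,m}$ of clients $m=1,2,\ldots$ are drawn independently from distributions $\phi_k$. Each $\phi_k$ has mean $\mu_k$ and is $\sigma_c$-subgaussian:

$$\mathbb E\,e^{\lambda(\mu_{k,m}-\mu_k)}\le e^{\lambda^2\sigma_c^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

Given the local means, observations are independent, and those of client $m$ on arm $k$ are $\sigma$-subgaussian with mean $\mu_{k,m}$. These distributions form an *instance* $\nu$. Since gaps are at most one, we assume $0<\rho\le1$.

**Server.** The server knows $T,K,\sigma,\sigma_c$. At the start of any slot it may admit finitely many clients, using past data and randomization. The number $M_t$ of clients present in slot $t$ is at least one, and each present client $m$ pulls an arm $A_m(t)$. As in Fed2-UCB, admitted clients stay until time $T$. Only Theorem 1 relaxes this.

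**Communication cost.** A communication round costs $C$ per present client. Our upper bounds include this cost. Our lower bounds hold even if all observations are shared for free.

**Regret definition.** Let $k_*$ be an optimal arm, with mean $\mu_*$, and let $\Delta_k=\mu_*-\mu_k$. With communication slots $\gamma_1,\gamma_2,\ldots$, the regret of Shi and Shen (2021) is

$$R(T,\nu)=\mathbb E\Big[\sum_{t=1}^T\ \sum_{m\text{ present}}\Delta_{A_m(t)}+C\sum_\tau M_{\gamma_\tau}\Big].$$

The worst-case regret of an algorithm is $\bar R(T)=\sup_\nu R(T,\nu)$. Its infimum over algorithms is the minimax regret $R^*(T)$. We allow ties for the optimal arm, but the lower bounds also hold without them.

Below, $c_0,c_1,c_2$ are universal constants, and $\varepsilon_K\to0$ depends only on $K$. Constants in $O(\cdot)$ terms involving $T$ may depend on $K,\sigma,\sigma_c,C$.

## 3 Fed-Sieve for Approximate FMAB

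### 3.1 Challenges and Main Ideas

With $m$ clients, gaps below $\rho/\sqrt m$ are hard to resolve. All $m$ clients pay for the error, which costs $\rho\sqrt m$ per slot. Among fixed federation sizes, one client is therefore best.

Randomizing the size helps, because no instance is hardest for all sizes at once. Let $x_m$ be the expected gap of the arm chosen with $m$ clients. If size $m$ has probability $w_m$, the regret per slot is $\sum_m w_m\,m\,x_m$.

The first challenge is to determine which sequences $(x_m)$ the environment can force. To leading order, we find the constraint

$$\sum_m x_m^2\le\rho^2.$$

The environment makes all sizes equally bad by taking $x_m$ proportional to $1/m$. The constant $\sqrt6/\pi$ then comes from $\sum_m m^{-2}=\pi^2/6$.

The second challenge is that the server may keep admitting clients until the data look conclusive. Lower bounds must cover all such rules, with no limit on $M_t$.

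### 3.2 Client Sampling

We first show that adaptive admission cannot improve the order of the regret. Let $R_L^*(T)$ be the minimax regret when a client may be released after playing $L$ slots, so that $R_T^*(T)=R^*(T)$.

**Theorem 1.** *Let $\kappa=1+\lfloor\sigma^2/\sigma_c^2\rfloor$. For all $K\ge2$ and $1\le L\le T$,*

$$\frac{\rho\sqrt{LT}}{2c_0}\le R_L^*(T)\le5\rho\sqrt{LT}+2(K\kappa+C)\frac TL.$$

*In particular, $R^*(T)\ge\rho T/(2c_0)$.*

The bounds match up to a universal factor for large $T$ whenever $L/T^{1/3}\to\infty$. Since $R_L^*$ is nondecreasing in $L$, the minimax regret is sublinear exactly when $L=o(T)$.

### 3.3 The Fed-Sieve Algorithm

Each client pulls each arm $f$ times and reports her sample means $Y_{k,m}$. These reports have mean $\mu_k$ and are $s$-subgaussian, where

$$s^2=\sigma_c^2+\sigma^2/f.$$

The server uses the clients as successive sieves. For a threshold $v\in s\mathbb Z$, let $S_0(v)=[K]$ and

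$$S_m(v)=\{k:\ Y_{k,i}\ge v\text{ for all }i\le m\}.$$

When $S_m(v)$ is nonempty, define

$$d_m(v)=s\sqrt{2\log\frac{|S_{m-1}(v)|}{|S_m(v)|}},\qquad I_m(v)=v-d_m(v).$$

The index $I_m(v)$ acts as a lower confidence bound for a *random survivor*. If a large fraction of the remaining arms passes the last sieve, a typical survivor cannot have a mean far below $v$.

**Algorithm 1: Fed-Sieve, with parameters $J$ and $f$**

1. Draw $M\in[J]$ with $\mathbb P(M=m)=m^{-2}/\zeta_J$, where $\zeta_J=\sum_{m\le J}m^{-2}$. Admit $M$ clients.
2. Each client pulls each arm $f$ times and uploads her sample means.
3. Choose $\hat v$ to maximize $I_M(v)$ over the thresholds with $S_M(v)\ne\emptyset$.
4. Draw an arm uniformly from $S_M(\hat v)$. All clients play it until time $T$.

The maximum in step 3 exists, because the admissible thresholds are bounded above and $I_M(v)\le v$.

### 3.4 Regret Analysis

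The first result bounds the errors of the selection rule jointly over all federation sizes.

**Theorem 2.** *Let $x_m$ be the expected gap of the arm selected when $M=m$. For every instance there are $y_1,\ldots,y_J\ge0$ such that*

$$\sum_{m=1}^Jy_m^2\le2s^2\log K,\qquad x_m\le y_m+c_1s\sqrt{\log\big(eJ\log(eK)\big)}.$$

For comparison, the usual bound for the best average is $x_m^2\le2s^2\log(K)/m$. Summing it over $m$ loses a factor of order $\log J$. Theorem 2 removes this factor from the leading term, and the resulting regret is optimal.

**Theorem 3.** *Fed-Sieve with $J=\lceil\log K\rceil$ and $f=\lceil\sqrt T\rceil$ satisfies*

$$\bar R(T)\le\Big(\frac{\sqrt6}\pi+\varepsilon_K\Big)\rho T+O(\sqrt T).$$

*Conversely, for every $T$, every algorithm satisfies*

$$\bar R(T)\ge\Big(\frac{\sqrt6}\pi-\varepsilon_K\Big)\rho T.$$

Thus, with many arms, unlimited clients and free communication remove only about $22\%$ of the single-client regret. One communication round achieves this gain.

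## 4 Special Case: Gaussian Model and Fed-Mean

### 4.1 The Gaussian Model

Here $\phi_k=\mathcal N(\mu_k,\sigma_c^2)$ and the observation noise is $\mathcal N(0,\sigma^2)$. Let $R_G^*(T)$ be the minimax regret over these instances.

### 4.2 The Fed-Mean Algorithm

Fed-Mean differs from Fed-Sieve in two places. It selects the arm with the largest average report, and it draws $M\in[J]$ with

$$\mathbb P(M=m)=\frac{\sqrt m-\sqrt{m-1}}{m\,\vartheta_J},\qquad\vartheta_J=\sum_{m=1}^J\frac{\sqrt m-\sqrt{m-1}}m.$$

Summation by parts gives

$$\vartheta_J=\sum_{n<J}\frac{\sqrt n}{n(n+1)}+\frac{\sqrt J}J.\tag{1}$$

Hence $\vartheta_J$ increases to $\vartheta$, and $\vartheta-\vartheta_J=O(J^{-1/2})$.

### 4.3 Theoretical Analysis

**Theorem 4.** *In the Gaussian model,*

$$\Big(\frac1\vartheta-\varepsilon_K\Big)\rho T\le R_G^*(T)\le\frac{\rho T}\vartheta+O(T^{3/4}).$$

*The upper bound holds for every $K$ and is achieved by Fed-Mean with $J=f=\lceil\sqrt T\rceil$.*

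Gaussian heterogeneity is therefore not the hardest case. The next result establishes the single-client baseline and shows why Fed-Sieve needs a different aggregation rule.

**Proposition 1.**

*(a) In both models, the minimax regret with one client lies between $(1-\varepsilon_K)\rho T$ and $\rho T+O(\sqrt T)$.*

*(b) In the subgaussian model, Fed-Mean with any distribution for $M$ and any $f\le T/K$ has $\bar R(T)\ge(1-\varepsilon_K)\rho\,(T-Kf)$.*

## 5 The Price of Logarithmic Regret

Fed-Sieve and Fed-Mean protect against the worst case and give up logarithmic regret on fixed instances. This cannot be avoided.

**Theorem 5.** *Suppose an algorithm has regret at most $B\rho T$ on all Gaussian instances. For every $\Delta\in(0,1]$ there is $k\in\{1,2\}$ such that the Gaussian instance $\nu$ with $\mu_k=\Delta$ and all other means zero has*

$$R(T,\nu)\ge\frac{\Delta T}{16}\exp\Big(-\frac{c_2B^2\Delta^2}{\sigma_c^2}\Big).$$

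**Corollary 1.**

*(a) Fix $\alpha<1$. If an algorithm has regret $O(T^\alpha)$ on each Gaussian instance with a unique optimal arm, then $\bar R(T)/(T\sqrt{\log T})\to\infty$.*

*(b) For every $\psi(T)\to\infty$, some algorithm has regret $O(\log T)$ on each instance with a unique optimal arm, and also has $\bar R(T)=O(\psi(T)\,T\sqrt{\log T})$.*

The fixed-instance bounds in the corollary may have instance-dependent constants. Part (a) applies to Fed2-UCB. Its worst-case regret eventually exceeds that of a single client who always plays the worst arm. Part (b) is achieved by capping the number of clients in a variant of Fed2-UCB.

## 6 Related Works

The closest work is Shi and Shen (2021), which supplies the model, the regret and the algorithm behind Corollary 1(b). Its guarantees depend on the gap. Later lower bounds for personalized and collaborative bandits (Shi, Shen, and Yang 2021; Réda, Vakili, and Kaufmann 2022) and for federated linear bandits (Huang et al. 2021) concern a fixed set of clients. Xu (2026) proves lower bounds for open systems with heterogeneous agents. There the learner does not control arrivals, and the benchmark follows the current population. We know of no earlier minimax analysis of the approximate model. For a single player, minimax order and instance optimality can be achieved together (Ménard and Garivier 2017), in contrast to Corollary 1.

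Several tools are adapted from other settings. The penalty $d_m(v)$ has the form of the selection-bias bound of Russo and Zou (2020, Corollary 1). Bounding squared errors by a telescoping entropy is the idea behind the information ratio of Russo and Van Roy (2016). Fed-Sieve implements it without a prior, through the sizes of the survivor sets. Raising one arm at a time is a standard lower-bound device (Lattimore and Szepesvári 2020), and the truncated second moment in Theorem 4 is standard in sparse detection (Ingster and Suslina 2003). The upper bound in Theorem 4 adapts the incentive-compatibility argument of Myerson (1981), with $1/\sqrt m$ in the role of the buyer's value.

## 7 Conclusion

When admitted clients stay, the minimax regret of approximate FMAB is linear. With many arms, federation multiplies the single-client regret by $\sqrt6/\pi$ in the subgaussian model and by $1/\vartheta$ in the Gaussian model. A sublinear worst-case guarantee requires the ability to release clients. The exact constants for a fixed small $K$ remain open.

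## Appendix A: Proofs for the Regret Analysis

We use two standard facts about centered $s$-subgaussian variables. Each satisfies $\mathbb P(X\ge u)\le e^{-u^2/(2s^2)}$ for $u\ge0$. The maximum of $n$ of them has expectation at most $s\sqrt{2\log n}$. In particular, the arm with the best average over $m$ reports has expected gap at most $s\sqrt{2\log(K)/m}$.

Unless stated otherwise, the lower bounds use independent additive $\mathcal N(0,\sigma^2)$ noise. Draw all clients and their noise sequences in advance. Let $\mathcal G_n$ be generated by the algorithm's random seed and by the local means and noises of the first $n$ clients. Let $N_t$ be the number of clients admitted up to and including slot $t$, so that $N_t=M_t$ when clients stay.

The event $\{N_t\le n\}$ belongs to $\mathcal G_n$, and on it all actions up to slot $t$ are $\mathcal G_n$-measurable. Define

$$W_n=\sum_{t=1}^TM_t\mathbf 1\{N_t\le n\},\qquad U_n=\sum_{t=1}^T\frac{M_t}{\max(N_t,n)}.$$

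Let $\nu_0$ be the Gaussian instance with all means zero.

### A.1 Proof of Theorem 1

#### Step 1: Controlling Adaptive Admission

**Lemma 1.** *Suppose $\nu$ has a set $S$ of $q\ge2$ optimal arms with $\phi_k=\mathcal N(\mu_*,\tau^2)$. Let $\nu^{k,\delta}$ be obtained by shifting $\phi_k$ up by $\delta$. Suppose the regret is at most $\bar R$ on $\nu^{k,\delta}$ for all $k\in S$ and $0<\delta\le\frac\tau2\sqrt{\log q}$. Then, with $c_0=3100$, every $n\ge1$ satisfies*

$$\big(\mathbb E_\nu\sqrt{U_n}\big)^2\le\frac{c_0\bar R}{\tau\sqrt{n\log q}}.\tag{2}$$

*If clients stay until $T$, then also*

$$\frac1T\sum_{t=1}^T\mathbb P_\nu(M_t\ge n)\le\Big(\frac{c_0\bar R}{\tau T\sqrt{n\log q}}\Big)^{1/2}.\tag{3}$$

*Proof.* Fix $a>0$ and put $\delta=a\tau/\sqrt n$. The likelihood ratio of $\nu^{k,\delta}$ to $\nu$ on $\mathcal G_n$ is

$$\Lambda_k=e^{aZ_k-a^2/2},\qquad Z_k=\frac1{\tau\sqrt n}\sum_{m\le n}(\mu_{k,m}-\mu_*).$$

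Under $\nu$, the $Z_k$ with $k\in S$ are independent standard normals.

Let $W_{n,k}$ be the number of pulls counted in $W_n$ that go to arm $k$. In $\nu^{k,\delta}$, every other arm has gap at least $\delta$. Therefore

$$R(T,\nu^{k,\delta})\ge\delta\,\mathbb E_\nu[\Lambda_k(W_n-W_{n,k})].$$

Average over $k$ and use $\sum_kW_{n,k}\le W_n$ to obtain

$$\max_{k\in S}R(T,\nu^{k,\delta})\ge\delta\,\mathbb E_\nu[GW_n],\qquad G=\frac1q\Big(\sum_{k\in S}\Lambda_k-\max_{k\in S}\Lambda_k\Big).\tag{4}$$

Now take $a=\frac12\sqrt{\log q}$. Let $\bar\Lambda$ and $\bar\Lambda'$ be the averages of $\Lambda_k$ over two disjoint blocks of size $r=\lfloor q/2\rfloor\ge q/3$. One block misses the maximizer, so $G\ge\frac13\min(\bar\Lambda,\bar\Lambda')$.

Chebyshev's inequality gives $\mathbb P(\bar\Lambda<1/2)\le4e^{a^2}/r$. Convexity gives $\mathbb E\bar\Lambda^{-2}\le e^{3a^2}$. By Cauchy–Schwarz,

$$\mathbb E\bar\Lambda^{-1}\le2+2e^{2a^2}/\sqrt r\le2+2\sqrt3.$$

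Thus $\mathbb E G^{-1}\le6\,\mathbb E\bar\Lambda^{-1}\le33$. Cauchy–Schwarz and (4) then yield

$$\big(\mathbb E\sqrt{W_n}\big)^2\le\mathbb E[GW_n]\,\mathbb E[G^{-1}]\le\frac{66\bar R\sqrt n}{\tau\sqrt{\log q}}.$$

Apply this at $n_j=4^jn$ for $j\ge0$. Since $U_n\le4\sum_jW_{n_j}/n_j$, subadditivity of the square root gives

$$\mathbb E\sqrt{U_n}\le2\Big(\frac{66\bar R}{\tau\sqrt{n\log q}}\Big)^{1/2}\sum_{j\ge0}2^{-j/2}.$$

This proves (2). If clients stay, then $\#\{t:M_t\ge n\}\le U_n\le T$. So $U_n/T\le\sqrt{U_n/T}$, and (3) follows. ∎

#### Step 2: Lower Bound

Let $n=\lfloor T/L\rfloor\ge T/(2L)$. For $i\in[L]$, consider the $n$ slots $i,i+L,\ldots,i+(n-1)L$, and call the last one $t'$.

Every client admitted by $t'$ is present in at least one of these slots, and every slot has a client. So the $M_t$ over these slots sum to at least $\max(N_{t'},n)$. Their denominators in $U_n$ are at most this number, so they contribute at least one to $U_n$.

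Hence $U_n\ge L$ on every path. Applying (2) to $\nu_0$ gives

$$\bar R\ge\frac{L\sigma_c\sqrt{n\log K}}{c_0}\ge\frac{\rho\sqrt{LT}}{2c_0}.$$

#### Step 3: Upper Bound

Admit $n=\lceil T/L\rceil\le2T/L$ clients. Each pulls each arm $\kappa$ times and reports once. All then play the arm with the best average, whose expected gap is at most $\rho\sqrt{2/n}$. Release all but one client after slot $\max(L,K\kappa)$. The regret is at most

$$n(K\kappa+C)+(nL+T)\rho\sqrt{2/n}\le2(K\kappa+C)T/L+3\sqrt2\,\rho\sqrt{LT}.\qquad∎$$

### A.2 Proof of Theorem 2

Rescale so that $s=1$. Generate reports for all $J$ clients and fix $m\le J$.

#### Step 1: Confidence Bound for One Threshold

For each integer $v$ with $S_m(v)\ne\emptyset$, draw $k_v$ uniformly from $S_m(v)$ and put

$$D_v=(I_m(v)-\mu_{k_v})_+.$$

Put $D_v=0$ for the other thresholds. We may take the selected arm to be $k_{\hat v}$.

Fix $v$, and write $b_k=(v-\mu_k)_+$ and $d=d_m(v)$. Define

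$$Q=\frac1{|S_{m-1}(v)|}\sum_{k\in S_m(v)}e^{b_k^2/2},$$

with $Q=0$ when $S_m(v)$ is empty. The reports of client $m$ are independent of $S_{m-1}(v)$, and $\mathbb P(Y_{k,m}\ge v)\le e^{-b_k^2/2}$. Hence $\mathbb EQ\le1$.

When $S_m(v)\ne\emptyset$, the definition of $d$ gives

$$\mathbb E\big[e^{(b_{k_v}^2-d^2)/2}\,\big|\,\text{reports}\big]=Q.$$

If $D_v>u\ge0$, then $b_{k_v}>d+u$, so $b_{k_v}^2-d^2>u^2$. Markov's inequality gives $\mathbb P(D_v>u)\le e^{-u^2/2}$. Integrating this tail,

$$\mathbb E\,e^{D_v^2/4}\le2.\tag{5}$$

#### Step 2: A Threshold That Keeps the Optimal Arm

Let $v_*=\lfloor\min_{i\le J}Y_{k_*,i}\rfloor$. Then $k_*\in S_i(v_*)$ for all $i\le J$. The penalties telescope:

$$\sum_{i=1}^Jd_i(v_*)^2=2\log\frac K{|S_J(v_*)|}\le2\log K.$$

By Jensen's inequality, $y_i=\mathbb E\,d_i(v_*)$ satisfies $\sum_iy_i^2\le2\log K$.

Since $I_m(\hat v)\ge I_m(v_*)$, we have

$$\Delta_{k_{\hat v}}\le\mu_*-I_m(\hat v)+D_{\hat v}\le d_m(v_*)+(\mu_*-v_*)+D_{\hat v}.\tag{6}$$

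The maximal inequality gives $\mathbb E(\mu_*-v_*)\le1+\sqrt{2\log J}$.

#### Step 3: The Selected Threshold

Let $\eta=\max_{k\in[K],\,i\le J}|Y_{k,i}-\mu_k|$. Since $S_m(\hat v)$ is nonempty, $\hat v\le\mu_*+\eta$. In the other direction,

$$\hat v\ge I_m(v_*)\ge\mu_*-\eta-1-\sqrt{2\log K}.$$

Therefore $\mathbb E|\hat v-\mu_*|\le1+2\sqrt{2\log(2KJ)}$.

Define

$$\Xi=\sum_{v\in\mathbb Z}\frac{e^{D_v^2/4}}{(1+|v-\mu_*|)^2}.$$

By (5), $\mathbb E\Xi\le2\pi^2/3<7$. The term $v=\hat v$ shows that $D_{\hat v}^2\le4\log\Xi+8\log(1+|\hat v-\mu_*|)$. By Jensen's inequality,

$$\mathbb ED_{\hat v}^2\le4\log7+8\log\big(2+2\sqrt{2\log(2KJ)}\big).$$

Taking expectations in (6) proves the theorem. ∎

### A.3 Proof of Theorem 3

#### Step 1: Upper Bound

Exploration and communication cost at most $J(Kf+C)$. By Theorem 2 and Cauchy–Schwarz, each later slot has expected regret

$$\frac1{\zeta_J}\sum_{m\le J}\frac{x_m}m\le s\sqrt{\frac{2\log K}{\zeta_J}}+c_1s(1+\log J)\sqrt{\log(eJ\log(eK))}.$$

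For $J=\lceil\log K\rceil$, we have $\zeta_J\to\pi^2/6$, and the second term is $s\cdot o(\sqrt{\log K})$. Finally, $s\le\sigma_c+\sigma^2/(2\sigma_c\sqrt T)$. This proves the upper bound.

#### Step 2: A Nested Family of Arms

Measure means in units of $\sigma_c$. Then $\rho=\sqrt{2\log K}$, and all means in $[0,\rho]$ are allowed. Fix $\epsilon\in(0,1/4)$ and choose $J$ so that

$$\Big(\frac{2c_0}{\epsilon^{3/2}\sqrt J}\Big)^{1/2}\le\epsilon.\tag{7}$$

In what follows, $K$ is sufficiently large in terms of $\epsilon$ alone. For $j\le J$, set

$$h_j=(1-\epsilon)\frac{6\log K}{\pi^2j^2},\qquad u_j=(1-2\epsilon)\sqrt{2h_j}=\frac{u_1}j.$$

Set $h_{J+1}=u_{J+1}=0$ and $\alpha_j=e^{-(h_j-h_{j+1})}$.

Each arm has a *type* $j\in[J+1]$. For an arm of type $j$, each client independently draws a *level* $\ell\in\{j,\ldots,J+1\}$ from the law $P_j$ given by

$$P_j(\ell\ge i)=e^{-(h_j-h_i)},\qquad j\le i\le J+1.$$

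Her local mean is $u_1-u_\ell+\epsilon Z$, where $Z$ is an independent standard normal. All global means lie in $[0,u_1]$, and type $J+1$ has law $\mathcal N(u_1,\epsilon^2)$. The mean of a type $j\le J$ lies below $u_1$ by at least

$$(1-\alpha_j)u_j\ge(1-\epsilon)u_1/j.\tag{8}$$

We check that these laws are $1$-subgaussian. Let $X=u_j-u_\ell\in[0,u_j]$. For $0\le t<u_j$, let $i$ be the smallest index with $d:=u_j-u_i>t$. Since $d^2\le u_j^2-u_i^2$,

$$\mathbb P(X>t)=e^{-(h_j-h_i)}\le e^{-d^2/(2(1-2\epsilon)^2)}\le\mathbb P((1-\epsilon)Z>d).$$

The last inequality holds because $d\ge u_1/J^2\to\infty$. Hence $\mathbb P(X>t)\le\mathbb P((1-\epsilon)Z>t)$ for all $t\ge0$.

Let $X'$ be an independent copy of $X$. Then $|X-X'|\le\max(X,X')$, which is stochastically dominated by $(1-\epsilon)|Z|$ by a union bound. Symmetrization gives

$$\mathbb E\,e^{\lambda(X-\mathbb EX)}\le\mathbb E\cosh(\lambda(X-X'))\le e^{\lambda^2(1-\epsilon)^2/2}.\tag{9}$$

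Since $(1-\epsilon)^2+\epsilon^2\le1$, the local means are $1$-subgaussian.

#### Step 3: Hiding the Better Types

Draw the types of the arms independently, with probabilities $p_j$ determined by

$$p_{j+1}=\epsilon\,\alpha_j^{\,j}\,p_j,\qquad\sum_{j=1}^{J+1}p_j=1.$$

Then $p_1\ge1-\epsilon$. Moreover,

$$\sum_{j\le J}j(h_j-h_{j+1})=\sum_{j\le J}h_j\le(1-\epsilon)\log K,$$

so $Kp_{J+1}\ge(1-\epsilon)\epsilon^JK^\epsilon$. Let $\mathcal E$ be the event that at least $K^{\epsilon/2}$ arms have type $J+1$. By Chebyshev's inequality, $\mathbb P(\mathcal E)\ge1-\epsilon$.

Add the levels of the first $m$ clients to $\mathcal G_m$. The posterior of an arm's type then depends only on its own $m$ levels. By construction, $P_j\ge\alpha_jP_{j+1}$ pointwise. So, for $m\le j\le J$,

$$p_{j+1}P_{j+1}^{\otimes m}\le\epsilon\,\alpha_j^{\,j-m}p_jP_j^{\otimes m}\le\epsilon\,p_jP_j^{\otimes m}.$$

Summing over $j=m,\ldots,J$ shows that, for every arm $k$ and every $m\le J$,

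$$\mathbb P(\text{arm }k\text{ has type}>m\mid\mathcal G_m)\le\epsilon\quad\text{almost surely}.\tag{10}$$

#### Step 4: Overall Regret

We may assume $\bar R(T)\le\rho T$. For each instance in $\mathcal E$, apply (3) to the arms of type $J+1$, with $\tau=\epsilon$ and $q\ge K^{\epsilon/2}$. The shifted instances are admissible because $u_1+\frac\epsilon2\sqrt{\log K}\le\rho$. By (7), the expected fraction of slots with $M_t>J$ is at most $\epsilon$. Therefore

$$\sum_t\mathbb P(\mathcal E,\ M_t\le J)\ge(1-2\epsilon)T.$$

When $M_t\le J$, let $F_t$ be the fraction of clients who play an arm of type greater than $M_t$. Otherwise let $F_t=0$. The event $\{M_t=m,\ A_i(t)=k\}$ belongs to $\mathcal G_m$, so (10) gives $\mathbb EF_t\le\epsilon$.

On $\mathcal E\cap\{M_t\le J\}$, each of the other $M_t(1-F_t)$ clients loses at least $(1-\epsilon)u_1/M_t$, by (8). Averaging over the random instance gives

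$$\bar R(T)\ge(1-\epsilon)(1-3\epsilon)\,u_1T.$$

Since $u_1=(1-2\epsilon)\sqrt{1-\epsilon}\,(\sqrt6/\pi)\rho$ and $\epsilon$ is arbitrary, the lower bound follows.

To remove ties, shift one arm of type $J+1$ up by $\delta$. No gap decreases, and as $\delta\downarrow0$ the law on $\mathcal G_J$ converges in total variation. The losses counted above are bounded and occur only while $M_t\le J$. The same bound therefore holds for the supremum over instances with a unique optimal arm. ∎

### A.4 Proof of Theorem 4

#### Step 1: Upper Bound

Let $Z_1,\ldots,Z_K$ be independent standard normals. For $m\le J$, let $k_m$ maximize $\mu_k+sZ_k/\sqrt m$. Then $k_m$ has the law of the arm chosen with $m$ clients. Put $k_{J+1}=k_*$.

Comparing $k_m$ with $k_{m+1}$ in the $m$-th maximization gives

$$\sqrt m\,(\Delta_{k_m}-\Delta_{k_{m+1}})\le s\,(Z_{k_m}-Z_{k_{m+1}}).$$

Sum over $m\le J$ and take expectations:

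$$\sum_{m\le J}(\sqrt m-\sqrt{m-1})\,\mathbb E\Delta_{k_m}\le s\,\mathbb E[Z_{k_1}-Z_{k_*}]\le s\sqrt{2\log K}.$$

The left side is $\vartheta_J$ times the regret per slot after commitment. Also $\mathbb EM=\sqrt J/\vartheta_J\le\sqrt J$. The total regret is thus at most

$$\sqrt J(Kf+C)+\frac{Ts\sqrt{2\log K}}{\vartheta_J}=\frac{\rho T}\vartheta+O(T^{3/4}).$$

#### Step 2: A Sharp Change of Measure

Fix $\epsilon\in(0,1)$, and let $\bar R$ be an algorithm's worst-case regret over Gaussian instances. Apply (4) to $\nu_0$ with $a=(1-\epsilon)\sqrt{2\log K}$.

Put $b=(1-\epsilon/2)\sqrt{2\log K}$ and $\tilde\Lambda_k=\Lambda_k\mathbf 1\{Z_k\le b\}$. Then

$$\tilde\Lambda_k\le K^{1-\epsilon},\qquad\mathbb E\tilde\Lambda_k=\mathbb P(Z_k\le b-a)\to1.$$

The average of the $\tilde\Lambda_k$ has variance at most $K^{-\epsilon}$, so it tends to one in probability. The function "sum minus maximum" is nondecreasing in each coordinate, so $G$ is at least this average minus $K^{-\epsilon}$.

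Hence $\beta_K:=\mathbb E(1-G)_+\to0$, and $\beta_K$ does not depend on $n$. Since $W_n\le nT$, inequality (4) yields

$$\mathbb E_{\nu_0}W_n\le\frac{\bar R\sqrt n}{(1-\epsilon)\rho}+nT\beta_K.\tag{11}$$

#### Step 3: Overall Regret

We may assume $\bar R\le\rho T$. By (3), there is $J=J(\epsilon)$ such that $\mathbb E_{\nu_0}\#\{t:M_t\le J\}\ge(1-\epsilon)T$. We also have the identity

$$\#\{t:M_t\le J\}=\sum_{n<J}\frac{W_n}{n(n+1)}+\frac{W_J}J,$$

because each slot with $M_t\le J$ contributes exactly one to the right side. Combining it with (11) and (1),

$$(1-\epsilon)T\le\frac{\vartheta_J\bar R}{(1-\epsilon)\rho}+JT\beta_K.$$

Use $\vartheta_J\le\vartheta$, then let $K\to\infty$ and $\epsilon\downarrow0$. ∎

### A.5 Proof of Proposition 1

(a) The client can pull each arm $\lceil\sqrt T\rceil$ times and commit to the best sample mean. This gives regret at most $\rho T+O(\sqrt T)$. The lower bound is (11) with $n=1$ and $W_1=T$.

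(b) Work in units of $\sigma_c$, fix $\epsilon\in(0,1)$, and assume $\bar R(T)\le\rho T$. Since $M$ is drawn before any data, (3) applied to $\nu_0$ gives $\mathbb P(M>J)\le\epsilon$ for some $J=J(\epsilon)$.

Put $\theta=\min(\epsilon,1/(2J))$ and $g_j=(1-\epsilon)\rho/\sqrt j$. Use noiseless observations, and form $J$ groups of $\lfloor K/(J+1)\rfloor$ arms. A local mean in group $j$ equals

- $\rho+1/j$ (*high*) with probability $K^{-(1-\theta)/j}$, and
- $\rho+1/j-g_j$ otherwise.

The remaining arms have constant local mean $\rho$.

For large $K$ we have $K^{-(1-\theta)/j}\le\mathbb P(Z>g_j)$, because $(1-\epsilon)^2<1-\theta$. The argument for (9) then shows that these laws are $1$-subgaussian. All means lie in $[0,\rho]$, and group $j$ has gap $(1-o(1))g_j$.

Suppose $M=m\le J$. The expected number of arms in group $j$ that are high for all $m$ clients is of order $K^{1-(1-\theta)m/j}$. This tends to infinity for $j=m$ and to zero for $j<m$. With probability tending to one, group $m$ therefore contains such an arm and no earlier group does. Any arm with a low report has average at most $\rho+1-g_J/J<\rho$.

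So the best average belongs to group $m$. Each slot after commitment then costs $(1-o(1))\,m\,g_m\ge(1-o(1))(1-\epsilon)\rho$. Average over $M$ and let $\epsilon\downarrow0$. ∎

### A.6 Proof of Theorem 5

Let $c_2=32c_0^2$ and $n=\lfloor c_2B^2\rfloor$. Applying (3) to $\nu_0$ at $n+1$ gives $\sum_t\mathbb P_{\nu_0}(M_t\le n)\ge T/2$.

In each slot, client 1 avoids at least one of arms 1 and 2. So, for some $k\in\{1,2\}$, the $\mathcal G_n$-measurable variable

$$V=\frac1T\#\{t:\ M_t\le n,\ A_1(t)\ne k\}\in[0,1]$$

has $\mathbb E_{\nu_0}V\ge1/4$.

Let $\Lambda$ be the likelihood ratio of $\nu=\nu_0^{k,\Delta}$ to $\nu_0$ on $\mathcal G_n$. By Cauchy–Schwarz,

$$\frac1{16}\le\mathbb E_{\nu_0}[V\Lambda]\;\mathbb E_{\nu_0}[\Lambda^{-1}]=\mathbb E_\nu[V]\;e^{n\Delta^2/\sigma_c^2}.$$

The result follows from $R(T,\nu)\ge\Delta T\,\mathbb E_\nu V$. ∎

### A.7 Proof of Corollary 1

(a) Put $B_T=\bar R(T)/(\rho T)$. For each fixed $\Delta$, Theorem 5 gives

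$$\liminf_{T\to\infty}\frac{B_T^2}{\log T}\ge\frac{(1-\alpha)\sigma_c^2}{c_2\Delta^2}.$$

Let $\Delta\downarrow0$.

(b) We may assume $1\le\psi(T)\le\log T$. Put $n=\lceil\psi(T)^2\log T\rceil$ and $s^2=\sigma^2+\sigma_c^2$.

In phase $p$, admit $2^p$ clients, for a total of $M(p)=2^{p+1}-2$. Every client pulls each active arm once and reports her sample means. The server averages them into $\bar\mu_k(p)$. It removes every arm whose average is at least $2b_p$ below the best active average, where

$$b_p=s\sqrt{6\log T/M(p)}.$$

Admission and communication stop when one arm remains. At the first phase $P$ with $M(P)\ge n$, only the active arm with the largest average is kept. Note that $M(P)\le4n$.

Define $\bar\mu_k(p)$ for all arms and all $p\le P$ as if none had been removed. Each is $s/\sqrt{M(p)}$-subgaussian with mean $\mu_k$. With probability at least $1-2KP/T^3$, all of them satisfy $|\bar\mu_k(p)-\mu_k|<b_p$. The complementary event contributes $O(1)$ to the regret.

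On the good event, the removal test never discards $k_*$, and every arm with $\Delta_k\ge4b_p$ is gone by the end of phase $p$. Phases $1,\ldots,p$ cost at most $2(K+C)M(p)$.

Fix an instance with a unique optimal arm and smallest positive gap $\Delta$. For large $T$ we have $n\ge96s^2\log T/\Delta^2$. On the good event, the algorithm then identifies $k_*$ with $O(\log T/\Delta^2)$ clients. Its regret is therefore $O(\log T)$.

On an arbitrary instance, the final arm has gap at most $2\max_k|\bar\mu_k(P)-\mu_k|$ on the good event. This quantity has expectation $O(n^{-1/2})$, and at most $4n$ clients play the arm. Thus

$$\bar R(T)=O(n+T\sqrt n)=O\big(\psi(T)\,T\sqrt{\log T}\big).\qquad∎$$
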